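\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\Gent}{\bar\Gamma^{*}}
\newcommand{\Glin}{\Gamma^{\FF}}
\newcommand{\Gsh}{\Gamma^{\rm Sh}}

\begin{document}

\title{Storage Sizes Alone Encode the Entropy Region in Heterogeneous Cascaded Coded Distributed Computing}
\author{Claude}
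\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), every Reduce function is computed at $s$ nodes. The basic question for a heterogeneous network is how small the communication load can be when only $s$ and the storage sizes are given, so that the file placement, the function assignment and the Shuffle phase are all free. We show that, in the standard model with uncoded storage and independent intermediate values, this question contains the problem of describing the entropy region. For every $n$ we construct a number of nodes $K$, a value of $s$, a load $\ell$, and an affine map from normalized polymatroids on $n$ elements to storage vectors, such that the optimal load equals $\ell$ if and only if the polymatroid is almost entropic. Hence there are networks on which nonlinear shuffling beats all linear designs, whatever their placement and assignment, and networks on which Shannon's inequalities do not give the optimal load. With a theorem of Yashfe, it follows that comparing the optimal load with a rational number is undecidable when $K$ and $s$ are part of the input. The networks are very large, and the results concern the exact load, not its approximation.
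\end{abstract}

\section{Introduction}
\label{sec:intro}

A MapReduce computation first maps input files to intermediate values, then shuffles these values among the nodes, and finally reduces them to outputs. Li \emph{et al.} \cite{li} showed that mapping each file at several nodes allows coded multicasts which shorten the Shuffle phase. They also introduced \emph{cascaded} CDC, in which each output is computed at $s$ nodes, and found its optimal load for a symmetric function assignment.

Much less is known when the nodes have unequal storage. For $s=1$, Kiamari \emph{et al.} \cite{kiamari} solved the case of three nodes and proposed a linear program for larger networks. Xu and Tao \cite{xu} designed the placement and the assignment jointly and proved constant-factor guarantees. Heterogeneous cascaded CDC was first studied by Woolsey, Chen and Ji \cite{wcj}. Their hypercuboid design is within a factor of $4$ of the best Shuffle phase for its own placement and assignment. They also found that changing the function assignment can beat the load of \cite{li}, even with equal storage \cite{wcj2}. Wang and Wu \cite{wang} gave schemes for arbitrary pre-set placements and assignments, with sufficient conditions for optimality. All of these schemes are linear, and all of the converses rest on Shannon's inequalities.

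Since \cite{wcj} makes the function assignment a design variable, it raises the following question. Given only the storage sizes and $s$, what is the smallest load over all designs?

For network coding, the analogous question is known to be very hard. Linear codes are insufficient \cite{dfz}, capacity regions encode the entropy region \cite{chan}, and solvability is undecidable \cite{ctli}. Network coding also reduces to index coding \cite{effros}. In those results, however, the topology or the side information is part of the input, and the reduction chooses it. Here the input is a list of numbers. The designer decides what every node knows and what every node wants, and could be expected to avoid the hard patterns.

\emph{Contributions:} We show that the hard patterns cannot be avoided. In the model of \cite{li,wcj}, for every $n$, the normalized almost entropic region of $n$ variables is an affine section of the set of storage vectors that achieve a fixed load, for suitable large $K$ and $s$ (Theorem~\ref{th:main}). Consequently linear designs are not always optimal, Shannon's inequalities are not always sufficient, and no algorithm decides whether a given load is achievable on a given network (Theorem~\ref{th:cons}). The main new step is a rigidity result (Lemma~\ref{lem:rigid}): storage sizes alone can force a prescribed function assignment, together with enough of the file placement to expose a prescribed coding problem. The cascaded constraint is what makes this possible, because it imposes a subset-sum equation on every Reduce function. The closest earlier result is the duality of Chan and Grant \cite{chan}, which embeds the entropy region in the capacity region of a network with a given topology.

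\section{Network Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{li,wcj} and write $[n]=\{1,\ldots,n\}$. A network is given by a storage vector $\mv=(m_1,\ldots,m_K)\in[0,1]^K$ and an integer $s\le K$. A \emph{design} chooses numbers $N$, $Q$ and $T$, file sets $\cM_k\subseteq[N]$ with $|\cM_k|\le m_kN$, and function sets $\cW_k\subseteq[Q]$ that contain every function exactly $s$ times in total. The intermediate values $v_{q,j}$, $q\in[Q]$, $j\in[N]$, are independent uniform strings of $T$ bits.

In the Map phase, node $k$ obtains all $v_{q,j}$ with $j\in\cM_k$. In the Shuffle phase, the nodes multicast fixed-length messages on a shared link. Node $k$ must then recover all $v_{q,j}$ with $q\in\cW_k$. The load is the total message length divided by $QNT$, and $L^*(\mv,s)$ is its infimum over all designs. For a finite field $\FF$, we define $L^*_\FF(\mv,s)$ in the same way, with symbols of $\FF$ in place of bits and with $\FF$-linear messages.

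A \emph{polymatroid} is a nondecreasing submodular function $f$ on the subsets of a finite set, with $f(\emptyset)=0$. We call its elements variables and its values entropies. We write $f(S|S')=f(S\cup S')-f(S')$, and say that $S'$ \emph{determines} $S$ if this is zero. The symbol $\Gamma$ stands for any one of three classes:
\begin{itemize}
\item $\Gent$, the \emph{almost entropic} polymatroids, which are the limits of joint entropy functions of finite random variables;
\item $\Glin$, the limits of positive multiples of rank functions of subspace arrangements over $\FF$;
\item $\Gsh$, all polymatroids.
\end{itemize}
On each ground set these are closed convex cones. Each class is closed under grouping variables, under conditioning (see \cite[Lemma~1]{mc} for $\Gent$), and under adjoining a \emph{fresh} variable, that is, an independent one of any prescribed entropy. Let $\cH_n$ be the polytope of polymatroids $h$ on $[n]$ with $h([n])=1$. We also need random binning in the following form, which is due to Mat\'u\v{s} \cite{matus2} for $\Gent$.

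\begin{lemma}
\label{lem:hash}
Let $f\in\Gamma$, let $G_1,\ldots,G_r$ be groups of its variables, and let $t_1,\ldots,t_r\ge0$. Then $f$ extends within $\Gamma$ by variables $z_1,\ldots,z_r$ such that
\begin{equation}
f(z_S|C)=\min_{S'\subseteq S}\Big\{\sum_{i\in S\setminus S'}t_i+f\Big(\bigcup_{i\in S'}G_i\,\Big|\,C\Big)\Big\}
\label{eq:hash}
\end{equation}
for all $S\subseteq[r]$ and all sets $C$ of old variables.
\end{lemma}

We call $z_i$ a \emph{hash} of $G_i$ at rate $t_i$. It is determined by $G_i$.

It is convenient to pass to the limit of many files and functions. In a \emph{layout}, the functions form a set of measure $1$, split into finitely many row classes. The files form a set of measure $\Lambda$, split into finitely many column classes. The number $\Lambda>0$ is only a choice of unit. Each $\cW_k$ and $\cM_k$ is a union of classes, $|\cM_k|=m_k\Lambda$, and every function lies in exactly $s$ of the sets $\cW_k$. We write $\cU_k$ for the complement of $\cM_k$.

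A \emph{block} is the product of a row class and a column class, and $|\cdot|$ also denotes area. Node $k$ \emph{stores} the blocks in the columns $\cM_k$ and \emph{wants} those in the rows $\cW_k$. A \emph{filling} is a polymatroid $f$ on the blocks such that $f(b)\le|b|$ for each block $b$, and the blocks stored by each node determine those it wants. Its \emph{cost} is $\Lambda-f(\text{all blocks})$. One should think of $f$ as the entropy that remains in the intermediate values given all messages. Let $L_\Gamma(\mv,s)$ be the infimum of cost$/\Lambda$ over all layouts and all fillings in $\Gamma$.

\begin{lemma}
\label{lem:fill}
The infimum defining $L_\Gamma$ is attained. Moreover, $L^*\ge L_{\Gent}$ and $L^*_\FF\ge L_{\Glin}$, with equality if some $m_k=1$.
\end{lemma}

This is a version of the duality between index codes and storage codes \cite{alon,mazumdar}. Both lemmas are proved in Appendix~\ref{app:lemmas}.

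The value $L_{\Gsh}$ is the best converse that Shannon's inequalities give when applied to the blocks and the transmitted signal $X$. Indeed, conditioning on $X$ turns a solution of these inequalities into a filling. In the other direction, a filling of cost $c$ gives the solution $S\mapsto|S|$, $S\cup\{X\}\mapsto c+f(S)$.

Finally, a filling of cost $c$ satisfies, for all nodes $k$ and $l$,
\begin{equation}
|\cW_k|\,|\cU_k|+|\cW_l\setminus\cW_k|\,|\cU_k\cap\cU_l|\le c.
\label{eq:two}
\end{equation}
The blocks outside these two rectangles determine the first one through node $k$, and then the second through node $l$. So the total entropy is at most the area outside them. This is the acyclic bound of index coding \cite{baryossef}.

\section{A $5$-node Example}
\label{sec:ex1}

We first show how storage sizes can force a design. Let $K=5$, $s=3$ and $\mv=(1,\frac13,\frac13,\frac23,\frac23)$. Take $N=Q=3$. Node $1$ has all files and all functions, nodes $2,3$ have $\cM_k=\cW_k=\{1\}$, and nodes $4,5$ have $\cM_k=\cW_k=\{2,3\}$. As in Method~A of \cite{wcj}, node $1$ sends $v_{1,2}\oplus v_{2,1}$ and $v_{1,3}\oplus v_{3,1}$. The load is $\frac29$.

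Now take any layout with $\Lambda=1$ and a filling of cost at most $\frac29$. By (\ref{eq:two}), the five function sets have measures at most $1,\frac13,\frac13,\frac23,\frac23$. These measures must add up to $s=3$, so all five bounds are tight. Hence the cost is $\frac29$, and the second term of (\ref{eq:two}) vanishes whenever $k\ne1$.

For $k\in\{2,3\}$ and $l\in\{4,5\}$, the set $\cW_l$ is larger than $\cW_k$. So $\cU_k$ and $\cU_l$ are disjoint, and therefore complementary. This gives $\cU_2=\cU_3$ and $\cU_4=\cU_5$, and then (\ref{eq:two}) gives $\cW_2=\cW_3$ and $\cW_4=\cW_5$. Since $s=3$, every function belongs to exactly one of the two pairs. Thus the optimal layout is unique up to relabeling.

Two features carry over. A node that is tight in (\ref{eq:two}) acts as a \emph{gate}: another node can miss files in $\cU_k$ only if its functions lie inside $\cW_k$. Also, gates of equal storage move together, so their number acts as a weight in the count of $s$.

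\section{General Construction}
\label{sec:gen}

Fix $n\ge1$ and $h\in\cH_n$. The network has one \emph{master}, which stores every file, a number of \emph{workers}, which test whether $h\in\Gamma$, and many \emph{gates}, which hold the workers in place.

\subsection{The tests}

Let $E=[n]\cup\{e_A:A\subseteq[n]\}$, where the $e_A$ are new symbols, and let $p=|E|=n+2^n$. For $A\subseteq[n]$ define
\begin{equation}
\begin{aligned}
F(A)&=h(A)+(p+1)|A|,\\
F(\{e_A\})&=2p-|A|-h(A).
\end{aligned}
\label{eq:F}
\end{equation}
A \emph{test} is a triple $(B,d,\kappa)$ with $B\subseteq E$. Variables $Z=(Z_e)_{e\in E}$ \emph{pass} it if there are variables $V=(V_e)_{e\in E}$ with
\begin{equation}
\begin{gathered}
f(V_e|Z_e)=0,\qquad f(V_e)\le d\qquad(e\in E),\\
f(Z_B|V)=0,\qquad f(Z|V)\ge\kappa.
\end{gathered}
\label{eq:test}
\end{equation}
We use $J=3\cdot2^n+1$ tests $(B_j,d_j,\kappa_j)$, $0\le j<J$:
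\begin{itemize}
\item \textbf{T0:} $(\emptyset,\,0,\,p^2+p)$. This test has index $j=0$.
\item \textbf{T1:} $(E,\,p+1,\,0)$.
\item \textbf{T2:} $(E\setminus(A\cup\{e_A\}),\,p,\,0)$, for every $A\subseteq[n]$.
\item \textbf{T3:} $(B,\,d_j,\,p^2+p-F(B))$, for every $B$ that is a nonempty subset of $[n]$ or a singleton $\{e_A\}$. The number $d_j\ge2p$ is specified below.
\end{itemize}
There is one worker for each test. Note that $B_j\neq\emptyset$ for $j\ne0$.

\subsection{The workers}

Put $\gamma=1/(4pJ)\le1/84$ and $\epsilon=\gamma^6$. Split the functions into sets $\cD_e$, $e\in E$, of measure $1/(2p)$ each, and a set $\cD_*$ of measure $1/2$. Inside $\cD_*$ choose disjoint \emph{tags} of measures $j\gamma$, $1\le j<J$. They fit, as their total is $(J-1)/(8p)\le3/8$.

Let $\cA_0=\cD_*$. For $j\ge1$, let $\cA_j$ be the union of tag $j$ and the sets $\cD_e$ with $e\in B_j$. Write $w_j=|\cA_j|$. Then $w_j/\gamma$ is an integer congruent to $j$ modulo $2J$. Also, $\cA_j\setminus\cA_{j'}$ contains a tag or some $\cD_e$ whenever $j\ne j'$. Hence, for $j\ne j'$,
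\begin{equation}
|w_j-w_{j'}|\ge\gamma,\qquad|\cA_j\setminus\cA_{j'}|\ge\gamma,
\label{eq:sep}
\end{equation}
and $2\gamma\le w_j\le1-\gamma$.

Worker $j$ will miss files of measure $u_j$. This number and three auxiliary numbers $\delta_j,\rho_j,\sigma_j$ are tied to the test by
\begin{align}
w_ju_j+\sigma_j&=1,& u_j&=\rho_j+\frac{3\sigma_j}{2\delta_j},\label{eq:p1}\\
(1-w_j)\rho_j-\sigma_j&=\epsilon\kappa_j,& \rho_j&=\gamma^3-2p\epsilon d_j.\label{eq:p2}
\end{align}
For T0--T2 the pair $(d_j,\kappa_j)$ is given, and we solve in turn for $\rho_j$, $\sigma_j$, $u_j$ and $\delta_j$. For T3 we first do the same with the reference pair $(2p,\,p^2+p)$. We then keep the resulting $\delta_j$, insert the true $\kappa_j$, and solve for $u_j,\rho_j,\sigma_j,d_j$. In all cases
\begin{equation}
\begin{gathered}
0<\delta_j\le2\gamma^3,\qquad0<\sigma_j\le\gamma^3,\\
1\le u_j\le1/w_j,\qquad0\le\gamma^3-\rho_j\le\gamma^3/(2J).
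\end{gathered}
\label{eq:bounds}
\end{equation}

To check this, note that the first solution has $d_j\le2p$ and $0\le\kappa_j\le2p^2$. So $0\le\gamma^3-\rho_j\le4p^2\gamma^6$ and $0<\gamma^4/2-2p^2\gamma^6\le\sigma_j\le\gamma^3$. The bounds on $u_j$ and $\delta_j$ then follow from (\ref{eq:p1}).

With $\delta_j$ fixed, (\ref{eq:p1}) makes $\rho_j$ a decreasing affine function of $\sigma_j$. For T3 the true $\kappa_j$ lies in $[0,p^2+p]$. Passing to it therefore raises $\sigma_j$ and lowers $\rho_j$, the latter by at most $2p^2\epsilon/\gamma$. So $d_j\ge2p$, $0<\sigma_j\le\rho_j$, and $\gamma^3-\rho_j\le3p^2\gamma^5\le\gamma^3/(2J)$. This proves (\ref{eq:bounds}). It also shows that $\delta_j$ does not depend on $h$, and that for T3 the number $u_j$ is a nonconstant affine function of $\kappa_j$.

\subsection{The gates}

For each $j$ choose disjoint sets of functions $\cP_{j,1},\cP_{j,2}$ outside $\cA_j$, with $|\cP_{j,t}|=t\delta_j$. Then partition the functions into finitely many \emph{cells}, with distinct positive rational measures at most $\gamma$, so that all sets chosen so far are unions of cells.

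There are two kinds of gate types $i$, each with a set $\cG_i$. A \emph{padded} type $i=(j,t)$ has $\cG_i=\cA_j\cup\cP_{j,t}$. A \emph{cell} type $i=\alpha$ has $\cG_i=\alpha$. By (\ref{eq:sep}) and (\ref{eq:bounds}), the measures $\omega_i=|\cG_i|$ are distinct. Let $\theta$ be the minimum of the $\omega_i$ and their pairwise distances. Then $\theta\le\delta_j\le2\gamma^3$, and there are at most $1/\theta$ types.

Give the $2J$ padded types the weights $a_i=1,2,4,\ldots,2^{2J-1}$. Put $a_*=2^{2J+1}$ and
\begin{equation}
a_\alpha=a_*-\sum_{i\text{ padded}:\ \alpha\subseteq\cG_i}a_i.
\end{equation}
Every cell type has weight above $a_*/2$, while the padded types together have weight below $a_*/2$. Uniqueness of binary expansions gives the following property.
\begin{itemize}
\item[(S)] A set of types has total weight $a_*$ if and only if it equals $\{i:\alpha\subseteq\cG_i\}$ for some cell $\alpha$.
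\end{itemize}
Let $D=\lceil6Ja_*\theta^{-6}\rceil$ and $s=Da_*$. The number of gates of type $i$ is $c_i=Da_i$ for a padded type, and
\begin{equation}
c_\alpha=Da_\alpha-1-|\{j:\alpha\subseteq\cA_j\}|
\label{eq:calpha}
\end{equation}
for a cell type. Thus $D\le c_i\le s$ and $K=1+J+\sum_ic_i$. Finally, put
\begin{equation}
\Lambda=\gamma^3+\sum_i\frac1{\omega_i},\qquad\ell=\frac1\Lambda.
\end{equation}
The storage vector $\mv(h)$ has entry $1$ for the master, $1-u_j/\Lambda$ for worker $j$, and $1-1/(\omega_i\Lambda)$ for each gate of type $i$. The network consists of $\mv(h)$ and $s$ only. The sets used to define these numbers are not imposed on the designer.

\subsection{The intended layout}

Split the files into a \emph{core} $\cO$ of measure $\gamma^3$ and regions $\cR_i$ of measure $1/\omega_i$. Choose disjoint sets $\cC_j\subseteq\cO$ of measure $\gamma^3-\rho_j$, and sets $\cX_{j,t}\subseteq\cR_{j,t}$ of measure
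\begin{equation}
x_{j,t}=\frac{\sigma_j}{t\delta_j}\le\frac23u_j\le\frac1{\omega_{j,t}}.
\label{eq:x}
\end{equation}
The master computes all functions. A gate of type $i$ computes $\cG_i$ and misses $\cR_i$. Worker $j$ computes $\cA_j$ and misses $(\cO\setminus\cC_j)\cup\cX_{j,1}\cup\cX_{j,2}$, which has measure $u_j$ by (\ref{eq:p1}). By (\ref{eq:calpha}), every function is computed exactly $s$ times. In particular,
\begin{equation}
s=1+\sum_jw_j+\sum_ic_i\omega_i.
\label{eq:count}
\end{equation}

\section{A $4$-variable Example}
\label{sec:ex2}

For $n=4$ we have $p=20$ and $J=49$ workers. Rank functions over every field satisfy Ingleton's inequality \cite{ingleton}, which in terms of mutual information reads
\begin{equation}
I(1;2)\le I(1;2|3)+I(1;2|4)+I(3;4).
\label{eq:ing}
\end{equation}
A standard example violates it \cite{ms}. Let variables $3$ and $4$ be independent uniform bits, and let variables $1$ and $2$ be their maximum and minimum. Given either bit, the maximum or the minimum is constant. So the right side is zero, while the left side is positive.

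The cone $\Gent$ has nonempty interior in the space of set functions vanishing on $\emptyset$, since it contains the basis $A\mapsto\min\{1,|A\cap S|\}$, $S\ne\emptyset$. Its rational points are therefore dense in it, and some rational $h_1\in\cH_4\cap\Gent$ violates (\ref{eq:ing}). On the other hand, Zhang and Yeung \cite{zy} showed that not all polymatroids on four elements are almost entropic. Hence some vertex $h_2$ of the rational polytope $\cH_4$ lies outside $\Gent$.

The networks $\mv(h_1)$ and $\mv(h_2)$ differ only in the storage of the $31$ workers of kind T3. By the next section, the first achieves the load $\ell$, but not with linear designs. The second does not achieve $\ell$, although the Shannon bound $L_{\Gsh}$ allows it.

\section{Optimal Communication Load}
\label{sec:main}

\begin{theorem}
\label{th:main}
For every $n\ge1$ one can compute integers $K$ and $s$, a rational $\ell>0$, and an injective affine map $\mv:\cH_n\to(0,1]^K$ with rational coefficients, with the following property. For every $h\in\cH_n$ and every finite field $\FF$, the three loads below are at least $\ell$, and
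\begin{align}
L^*(\mv(h),s)=\ell&\iff h\in\Gent,\\
L^*_\FF(\mv(h),s)=\ell&\iff h\in\Glin,
\end{align}
while $L_{\Gsh}(\mv(h),s)=\ell$ always.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the other direction, Lemma~\ref{lem:fill} expresses the optimal load of any network with a master through the almost entropic region of $4^K$ variables. So for these networks the two problems determine each other.

\begin{theorem}
\label{th:cons}
\begin{enumerate}
\item No algorithm takes $K$, $s$, a rational storage vector $\mv$ and a rational $\ell$, and decides whether $L^*(\mv,s)\le\ell$.
\item There are $s$ and a rational $\mv$ with $L^*(\mv,s)<\inf_\FF L^*_\FF(\mv,s)$, where $\FF$ ranges over all finite fields.
\item There are $s$ and a rational $\mv$, with one entry equal to $1$, for which $L_{\Gsh}(\mv,s)<L^*(\mv,s)$.
\item Let $K,s,\ell$ be as in Theorem~\ref{th:main} for some $n\ge4$. The set $\{\mv:L^*(\mv,s)\le\ell\}$ is not a finite union of polyhedra. If it is semialgebraic, then so is the almost entropic region of $n$ variables.
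\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cons}. Part~1 relies on Yashfe's theorem \cite{yashfe}.

\section{Discussion}
\label{sec:disc}

The intended function assignment does not depend on $h$. Theorem~\ref{th:main} therefore also holds if this assignment, or just the number of functions per node, is prescribed along with the storage sizes. A node that stores every file is not essential either (Remark~\ref{rem:master}).

Part~4 of Theorem~\ref{th:cons} shows that, for one fixed pair $(K,s)$, no linear program with the storage sizes on its right-hand side, as in \cite{kiamari}, gives the optimal load. A recent preprint \cite{semialg} reports that the almost entropic region of four variables is not semialgebraic. Given that result, no finite optimization problem with polynomial objective and constraints gives the optimal load either.

The results have clear limits. The networks are enormous, with $s>2^{99}$ already for $n=4$. We do not estimate the gaps in parts~2 and~3. We also say nothing against approximations of the optimal load, or against exact solutions for small or structured networks.

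\section{Conclusions}

We showed that freedom in choosing the placement and the function assignment does not make heterogeneous cascaded CDC simple. The storage vectors that achieve a given load can have any normalized almost entropic region as an affine section. An exact trade-off for all heterogeneous networks would therefore need nonlinear codes and non-Shannon inequalities, and no algorithm can compare it with a given load. The construction uses a large $s$ in an essential way. Whether the same holds for $s=1$ or $s=2$ remains open.

\appendices

\section{Proofs of Lemmas \ref{lem:hash} and \ref{lem:fill}}
\label{app:lemmas}

\emph{Lemma~\ref{lem:hash}.} If $f$ is a polymatroid and $g$ is nonnegative and modular, then the convolution $S\mapsto\min_{S'\subseteq S}\{f(S')+g(S\setminus S')\}$ is a polymatroid. It is almost entropic if $f$ is \cite[Theorem~2]{matus2}; see also \cite[Section~2]{mc}. Adjoin $z_i$ as a copy of $G_i$, and convolve with the modular function equal to $t_i$ on $z_i$ and very large on the old variables. This gives (\ref{eq:hash}) for $\Gsh$ and $\Gent$.

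For $\Glin$, induction on $r$, scaling and continuity reduce the claim to one hash and to the rank function of a subspace arrangement. Take the direct sum of $M$ copies of the arrangement. Let $z_1$ be spanned by $\lfloor Mt_1\rfloor$ uniformly random vectors in the span of $G_1$. Modulo the span of any $C$, these vectors form a uniformly random $\lfloor Mt_1\rfloor\times Mf(G_1|C)$ matrix. With probability tending to one, its rank is $M\min\{t_1,f(G_1|C)\}-o(M)$. Divide by $M$ and pass to the limit. \hfill$\square$

\emph{Lemma~\ref{lem:fill}.} Take $\Lambda=1$. Merging classes that belong to the same nodes preserves fillings and their cost. So we may index the column classes by the subsets of $[K]$ and the row classes by the $s$-subsets, allowing classes of measure zero. The class measures and the filling then range over a compact set, and the infimum is attained.

Consider a design of load $L$. We may repeat it on many batches of files and enlarge each $\cM_k$ to size $\lfloor m_kN\rfloor$. Let $X$ be the tuple of all messages. The function $f(S)=H(v_S|X)/(QNT)$ on sets of blocks is a filling of cost at most $L$ for the storage sizes $\lfloor m_kN\rfloor/N$. It lies in $\Gent$. For a linear design it lies in $\Glin$, with entropy measured in symbols. Letting $N\to\infty$ and using compactness proves the two inequalities.

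Now suppose that some node stores all files, and take a filling $f\in\Gent$ of cost $c$. Fix $\tau>0$. Choose random variables $(Y_b)$ with rational probabilities and $|H(Y_S)-f(S)|\le\tau$ for all $S$. Let $M=QNT$ be large and divisible by the denominators. Let $\cT$ be the set of sequences of length $M$ whose joint type is the law of $(Y_b)$. Each projection $\cT_S$ has size $2^{MH(Y_S)+o(M)}$. By symmetry, the fibers of $\cT_{S\cup S'}\to\cT_S$ all have the same size.

Round the numbers of files and functions in all classes down. Store the leftover files only at the master, assign the leftover functions to any $s$ nodes, and send all intermediate values involving either uncoded. For large $N$ and $Q$, this costs at most $\tau M$ bits.

Pad each block $b$ with zeros to $\lceil(|b|+2\tau)M\rceil$ bits, and embed $\cT_b$ injectively in the strings of that length. Then $\cT\subseteq\{0,1\}^P$ with $P=(1+O(\tau))M$. Some $\lceil P2^P/|\cT|\rceil$ translates of $\cT$ cover $\{0,1\}^P$, because that many random translates miss a given point with probability at most $e^{-P}$.

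The master names a translate that contains the padded array, using $(c+O(\tau))M$ bits. Given this translate and its stored blocks, each node has at most $2^{2\tau M+o(M)}$ candidates for its wanted blocks. The master sends each node the index of the correct one. The load is $c+O(\tau)$, and $\tau$ is arbitrary.

For $f\in\Glin$, a direct sum of copies of an approximating arrangement gives a subspace $\cT$ with $|\dim\cT_S-Mf(S)|\le\tau M+o(M)$. Embed it by blockwise linear injections. The master sends the coset of the array modulo $\cT$. For each node, the remaining candidates for the wanted blocks form a translate of a fixed subspace of dimension $O(\tau M)$, and that many linear forms identify the correct one. \hfill$\square$

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

All parameters of Section~\ref{sec:gen} are computable from $n$. Only the numbers $u_j$ of the T3 workers depend on $h$. They are affine in $h$ with rational coefficients, and they determine $h$. So $\mv$ is affine and injective.

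By Lemma~\ref{lem:fill}, it remains to prove two things for each class $\Gamma$. Every filling must have cost at least $1$, and a filling in $\Gamma$ of cost $1$ must exist exactly when $h\in\Gamma$. Both follow from the next four lemmas.

\subsection{The tests recognize $h$}

\begin{lemma}
\label{lem:tests}
All $J$ tests can be passed within one polymatroid in $\Gamma$ if and only if $h\in\Gamma$. Any variables that pass them satisfy
\begin{equation}
f(Z_A)=h(A)+(p+1)|A|\qquad(A\subseteq[n]).
\label{eq:ZA}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that $Z$ passes the tests. T1 gives $f(Z)\le p^2+p$, and T0 gives equality. T3 then gives $f(Z_B)\le f(V)\le F(B)$ for each of its sets $B$.

In a test of kind T2, the variables $Z_A$, $Z_{e_A}$ and the $p-|A|-1$ remaining variables $V_e$ determine $Z$. Hence
\begin{align*}
f(Z_A)+f(Z_{e_A})&\ge p^2+p-p(p-|A|-1)\\
&=F(A)+F(\{e_A\}).
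\end{align*}
Both upper bounds are therefore tight, which proves (\ref{eq:ZA}). Complementary variables are used in a similar way in \cite{chan}.

We remove the modular term as in \cite[Theorem~1]{mc}. Let $z_i$ be a hash of $Z_i$ at rate $p+1$, for $i\in[n]$. By (\ref{eq:hash}) and (\ref{eq:ZA}),
\begin{align*}
f(z_{[n]},Z_A)&=\min_{S\subseteq[n]}\{(p+1)(n+|A\setminus S|)+h(S\cup A)\}\\
&=(p+1)n+h(A).
\end{align*}
So $h(A)=f(Z_A|z_{[n]})$, and $h\in\Gamma$.

Conversely, let $\xi=(\xi_1,\ldots,\xi_n)$ have entropies $h\in\Gamma$. Let $\zeta_A$ be a hash of $\xi$ at rate $1-h(A)$. By (\ref{eq:hash}), it has entropy $1-h(A)$, and $(\xi_A,\zeta_A)$ determines $\xi$. Add fresh variables $\beta_e$ of entropy $1$ for $e\in E\setminus\{e_\emptyset\}$, and $\pi_e$ of entropy $p$ for $e\in E$. Put
\[
\psi_i=(\xi_i,\beta_i),\qquad\psi_{e_A}=\big(\zeta_A,(\beta_e)_{e\notin A}\big),
\]
and $Z_e=(\psi_e,\pi_e)$. Every $\psi_e$ is determined by $(\xi,\beta)$, which has entropy $p$. In turn, $(\psi_A,\psi_{e_A})$ determines $(\xi,\beta)$. Thus $f(Z)=p^2+p$, $f(Z_e)\le2p$, and $f(Z_B)=F(B)$ for the sets in (\ref{eq:F}). The following choices of $V$ satisfy (\ref{eq:test}).
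\begin{itemize}
\item T0: $V$ is constant.
\item T1: $V_e=(\pi_e,\beta_e)$ for $e\ne e_\emptyset$, and $V_{e_\emptyset}=(\pi_{e_\emptyset},\zeta_\emptyset)$.
\item T2: $V_e=\psi_e$ for $e\in A\cup\{e_A\}$, and $V_e=\pi_e$ otherwise.
\item T3: $V_e=Z_e$ for $e\in B$, and $V_e$ is constant otherwise.
\end{itemize}
So $Z$ passes all the tests.
\end{IEEEproof}

\subsection{Achievability}

\begin{lemma}
\label{lem:ach}
If the tests can be passed in $\Gamma$, then the intended layout has a filling in $\Gamma$ of cost at most $1$.
\end{lemma}

\begin{IEEEproof}
Let $Z$ pass test $j$ with $V^j=(V^j_e)_{e\in E}$, and multiply all entropies by $\epsilon$. To \emph{write} a variable $G$ into a set of blocks means to give each of these blocks a hash of $G$ at a rate equal to its area. By (\ref{eq:hash}), their joint entropy given earlier variables $C$ is the minimum of $f(G|C)$ and their total area.

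\emph{Stage 1.} Write $V^j_e$ into $\cD_e\times\cC_j$. This rectangle has area $\epsilon d_j$ by (\ref{eq:p2}), so its blocks determine $V_e^j$. Make all other blocks in the columns $\cO$ constant. Call the resulting core variables $Y^0_b$. By T1, $Y^0$ and $Z$ determine each other.

Let $\cI_j=\cA_j^c\times(\cO\setminus\cC_j)$. The core blocks outside $\cI_j$ lie in the columns $\cC_j$ or in the rows $\cA_j$. Since $V^j$ determines $Z_{B_j}$, these blocks and $V^j$ determine each other. Hence $f(Z|V^j)\le|\cI_j|$. Using also $f(Z|V^j)\ge\epsilon\kappa_j$ and (\ref{eq:p2}), we obtain
\begin{equation}
0\le\nu_j:=|\cI_j|-f(Z|V^j)\le\sigma_j.
\label{eq:nu}
\end{equation}

\emph{Stage 2.} Take fresh variables $\Theta_j$ of entropy $\nu_j$ and $\Phi_j$ of entropy $\sigma_j$. Write $\Theta_{-j}=(\Theta_{j'})_{j'\ne j}$, and similarly $\Phi_{-j}$. Define $Y^1_b$ for all blocks as follows.
\begin{itemize}
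\item A core block $b$ gets a hash, at rate $|b|$, of $Y^0_b$ together with all $\Theta_j$ such that $b\subseteq\cI_j$.
\item The two \emph{pads} $\cP_{j,t}\times\cX_{j,t}$ have area $\sigma_j$ each. Write $\Phi_j$ into the first and $(\Phi_j,\Theta_j)$ into the second.
\item Each block in $\cG_i^c\times\cR_i$ gets a fresh variable of entropy equal to its area. We call these blocks \emph{free}.
\item All remaining blocks are constant.
\end{itemize}
By (\ref{eq:nu}), any two of $\Theta_j$ and the two pads of $j$ determine $(\Theta_j,\Phi_j)$. Given the $\Theta_j$ that enter it, a core variable $Y^1_b$ determines $Y^0_b$. So $Y^1$ and the tuple of $Z$, $\Theta$, $\Phi$ and the free blocks determine each other.

We claim that $Y^1$ is a filling, and that for every node $k$, with $S_k$ its set of stored blocks,
\begin{equation}
f(Y^1|Y^1_{S_k})\ge|\cU_k|-1.
\label{eq:slack}
\end{equation}
Both claims are trivial for the master. A gate of type $i$ misses free blocks of area $(1-\omega_i)/\omega_i=|\cU_k|-1$, which gives (\ref{eq:slack}). For a cell type, all wanted blocks that it misses are constant.

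A gate of type $(j,t)$ needs only its pad. It stores all other pads, so it knows $\Theta_{-j}$, and it suffices to show that it can find $\Theta_j$. Apply (\ref{eq:hash}) to the set $S$ of all core blocks, with $C=\Theta_{-j}$. A subset $S'$ that meets $\cI_j$ contributes
\[
|S\setminus S'|+f(Y^0_{S'})+\nu_j\ge f(Z)+\nu_j.
\]
A subset $S'$ disjoint from $\cI_j$ contributes at least
\[
|\cI_j|+f(Y^0_{S\setminus\cI_j})=|\cI_j|+f(V^j)=f(Z)+\nu_j.
\]
So, given $\Theta_{-j}$, the core blocks have the full entropy of $(Z,\Theta_j)$. They therefore determine $\Theta_j$.

Worker $j$ also learns $\Theta_{-j}$ from the pads. Its columns $\cC_j$ do not involve $\Theta_j$, so it recovers $V^j$ and hence $Y^0$ in the rows $\cA_j$. These rows do not involve $\Theta_j$ either, so it recovers $Y^1$ there. Its other missing wanted blocks, in $\cA_j\times\cX_{j,t}$, are constant.

The blocks stored by worker $j$ are determined by $V^j$, $\Theta_{-j}$, $\Phi_{-j}$ and the free blocks that it stores. Let $\varphi_j$ be the area of the free blocks that it misses. The left side of (\ref{eq:slack}) is then at least
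\[
f(Z|V^j)+\nu_j+\sigma_j+\varphi_j=|\cI_j|+\sigma_j+\varphi_j.
\]
The area it misses is $u_j=w_ju_j+|\cI_j|+2\sigma_j+\varphi_j$. By (\ref{eq:p1}), the last display equals $u_j-1$. This proves the claim.

\emph{Stage 3.} If $f(Y^1)\ge\Lambda-1$, we are done. Otherwise take a fresh variable $\Omega$ of entropy $\Lambda-1-f(Y^1)$, and let $Y_b$ be a hash of $(Y^1_b,\Omega)$ at rate $|b|$. Since $f(Y^1_b)\le|b|$, formula (\ref{eq:hash}) gives
\[
f(Y_S)=\min\{|S|,\ f(Y^1_S)+f(\Omega)\}.
\]
By (\ref{eq:slack}), $f(Y^1_{S_k})+f(\Omega)\le\Lambda-|\cU_k|=|S_k|$. So the blocks stored by node $k$ determine $\Omega$ and $Y^1_{S_k}$, and hence its wanted blocks of $Y$. Thus $Y$ is a filling, and $f(Y)=\Lambda-1$.
\end{IEEEproof}

\subsection{The storage sizes force the layout}

\begin{lemma}
\label{lem:rigid}
Suppose that a layout for $(\mv(h),s)$ has a filling of cost at most $1$. Then the cost equals $1$. After discarding classes of measure zero and relabeling the functions, every gate of type $i$ computes $\cG_i$ and worker $j$ computes $\cA_j$. Moreover, there is a union $\hat\cO$ of column classes with $|\hat\cO|=\gamma^3$, of which worker $j$ misses measure at least $\rho_j$.
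\end{lemma}

\begin{IEEEproof}
For a gate $k$ of type $i$, define its \emph{deficit} $\lambda_k=1-|\cW_k|/\omega_i$. By (\ref{eq:two}), it is nonnegative, and for every node $l$
\begin{equation}
|\cW_l\setminus\cW_k|\,|\cU_k\cap\cU_l|\le\lambda_k.
\label{eq:gate}
\end{equation}
Let $\eta$ be the sum, over all types, of the average deficit in the type. The measures of all function sets add up to $s$. Comparing with (\ref{eq:count}) and using $c_i\omega_i\ge D\theta$ gives
\begin{equation}
D\theta\eta\le\sum_j\big(|\cW_j|-w_j\big),
\label{eq:penalty}
\end{equation}
where $\cW_j$ is the function set of worker $j$. The right side is at most $J$, so $\eta\le\theta^5$. We will bound the right side by a multiple of $\eta$ that is too small for (\ref{eq:penalty}) to hold unless $\eta=0$.

In each type $i$ choose a gate of deficit at most $\eta$. Let $\hat\cG_i$ be its functions and $\hat\cR_i$ the files it misses. Let $\hat\cO$ be the complement of $\bigcup_i\hat\cR_i$.

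\emph{Step 1: different types miss almost disjoint sets.} Let $k$ and $l$ be gates of different types, with deficits at most $\theta/2$. The measures of their function sets differ by at least $\theta/2$. Using (\ref{eq:gate}) in the appropriate order gives
\begin{equation}
|\cU_k\cap\cU_l|\le2\max\{\lambda_k,\lambda_l\}/\theta.
\label{eq:disj}
\end{equation}
There are at most $\theta^{-2}/2$ pairs of types, so
\begin{equation}
\gamma^3\le|\hat\cO|\le\gamma^3+\eta\theta^{-3}.
\label{eq:core}
\end{equation}

\emph{Step 2: gates of one type compute almost the same functions.} We claim that every gate $k$ of type $i$ satisfies
\begin{equation}
|\cW_k\triangle\hat\cG_i|\le(\lambda_k+\eta)\theta^{-4}.
\label{eq:cluster}
\end{equation}
This is trivial if $\lambda_k+\eta>\theta^4$. Otherwise, (\ref{eq:disj}), (\ref{eq:core}) and $|\cU_k|\ge1$ give
\[
|\cU_k\cap\hat\cR_i|\ge1-\gamma^3-\theta-2\theta^2\ge\tfrac12.
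\]
Then (\ref{eq:gate}), used in both orders, bounds the symmetric difference by $2(\lambda_k+\eta)$.

\emph{Step 3: the subset-sum equation.} For a function $q$, let $\phi(q)$ be the number of gates $k$ with $q\in\cW_k\triangle\hat\cG_i$, where $i$ is the type of $k$. Each type has at most $s$ gates, so (\ref{eq:cluster}) gives $\int\phi\le2s\eta\theta^{-5}$. Hence $\phi(q)<D/2$ outside a set of measure at most $4a_*\eta\theta^{-5}$.

Take $q$ with $\phi(q)<D/2$, and let $I=\{i:q\in\hat\cG_i\}$. Exactly $s=Da_*$ nodes compute $q$, and at most $J+1$ of them are not gates. Also $|c_i-Da_i|\le J+1$ for every type. Therefore
\[
\Big|Da_*-D\sum_{i\in I}a_i\Big|<\frac D2+(J+1)\Big(1+\frac1\theta\Big)\le D.
\]
The weights are integers, so $\sum_{i\in I}a_i=a_*$. By (S), there is a cell $\alpha$ with
\begin{equation}
\{i:q\in\hat\cG_i\}=\{i:\alpha\subseteq\cG_i\}.
\label{eq:pattern}
\end{equation}
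If $q\in\hat\cG_{j,1}\cap\hat\cG_{j,2}$, then $\alpha\subseteq\cA_j$ and $q\in\hat\cG_\alpha$. Since $|\hat\cG_\alpha|\le\omega_\alpha$, we get
\begin{equation}
|\hat\cG_{j,1}\cap\hat\cG_{j,2}|\le w_j+4a_*\eta\theta^{-5}.
\label{eq:inter}
\end{equation}

\emph{Step 4: a worker needs both of its gates.} Consider a worker with $|\cW_j|=w_j+\Delta$ and $\Delta\ge0$. Put $y_i=|\cU_j\cap\hat\cR_i|$. From (\ref{eq:gate}), (\ref{eq:two}) and (\ref{eq:p1}),
\begin{equation}
|\cW_j\setminus\hat\cG_i|\,y_i\le\eta,\qquad
|\hat\cG_i\setminus\cW_j|\,y_i\le\sigma_j-\Delta u_j.
\label{eq:worker}
\end{equation}
In particular, $\Delta\le\sigma_j\le\gamma^3$.

Let $i$ be a type other than $(j,1)$ and $(j,2)$. By (\ref{eq:sep}) and (\ref{eq:bounds}), there are two cases. If $\omega_i\le w_j-\gamma/2$, the first inequality gives $y_i\le2\eta/\gamma$. Otherwise $\omega_i\ge w_j+\gamma$, which happens for at most $2J$ types, and the second inequality gives $y_i\le2\gamma^2$. These types and $\hat\cO$ together account for a part of $\cU_j$ of measure at most
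\[
\frac{2\eta}{\gamma\theta}+4J\gamma^2+\gamma^3+\eta\theta^{-3}\le\gamma.
\]
So $y_{j,1}+y_{j,2}\ge u_j-\gamma$.

For the type $(j,t)$, the second inequality in (\ref{eq:worker}) gives $(t\delta_j-\eta-\Delta)y_{j,t}\le\sigma_j-\Delta u_j$. Since $y_{j,t}\le u_j$ and $\delta_j\ge\theta$, it follows that
\begin{equation}
y_{j,t}\le x_{j,t}+\eta u_j/\theta\le\big(\tfrac23+\theta^4\big)u_j.
\label{eq:own}
\end{equation}
Both $y_{j,1}$ and $y_{j,2}$ are thus at least $(\frac13-\theta^4)u_j-\gamma\ge\frac14$. The first inequality in (\ref{eq:worker}) now gives
\begin{equation}
|\cW_j\setminus\hat\cG_{j,t}|\le4\eta\qquad(t=1,2).
\label{eq:inside}
\end{equation}
Together with (\ref{eq:inter}), this yields $\Delta\le5a_*\eta\theta^{-5}$.

\emph{Step 5: all deficits vanish.} By Step~4, every worker has $|\cW_j|-w_j\le5a_*\eta\theta^{-5}$. So (\ref{eq:penalty}) gives $D\theta\eta\le5Ja_*\eta\theta^{-5}$. By the choice of $D$, this forces $\eta=0$. Every gate then has $|\cW_k||\cU_k|=1$, so the cost equals $1$ by (\ref{eq:two}).

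Discard the classes of measure zero, whose blocks have zero entropy. By (\ref{eq:cluster}), all gates of type $i$ compute $\hat\cG_i$, and (\ref{eq:pattern}) holds for every function. Hence the sets $\hat\cG_\alpha$ partition the functions, and $|\hat\cG_\alpha|=\omega_\alpha$. Relabel $\hat\cG_\alpha$ as $\alpha$. Then $\hat\cG_i=\cG_i$ for all types.

The terms on the right of (\ref{eq:penalty}) are nonpositive and have a nonnegative sum. So $|\cW_j|=w_j$, and Step~4 applies to every worker. By (\ref{eq:inside}), $\cW_j=\cA_j$.

Finally, $|\hat\cO|=\gamma^3$ by (\ref{eq:core}). For a type $i$ other than $(j,1)$ and $(j,2)$, we have $|\cA_j\setminus\cG_i|>0$ by (\ref{eq:sep}) and (\ref{eq:bounds}), so $y_i=0$ by (\ref{eq:worker}). By (\ref{eq:own}), $y_{j,t}\le x_{j,t}$. Therefore $|\cU_j\cap\hat\cO|\ge u_j-x_{j,1}-x_{j,2}=\rho_j$.
\end{IEEEproof}

\subsection{Converse}

\begin{lemma}
\label{lem:conv}
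If some layout has a filling $f\in\Gamma$ of cost at most $1$, then the tests can be passed in $\Gamma$. The variables that pass them arise from $f$ by grouping, conditioning and scaling.
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:rigid}. Let $f'$ be $f$ conditioned on all blocks outside the columns $\hat\cO$, and divided by $\epsilon$. Let $Z_e$ be the group of blocks in $\cD_e\times\hat\cO$, and let $V^j_e$ be the part of $Z_e$ stored by worker $j$. The area of $V^j_e$ is at most $(\gamma^3-\rho_j)/(2p)=\epsilon d_j$, so $f'(V^j_e)\le d_j$.

Worker $0$ stores nothing in $\hat\cO$ and wants the rows $\cD_*$. So the blocks in $\cD_*\times\hat\cO$ have zero entropy under $f'$. The decoding condition of worker $j$ therefore gives $f'(Z_{B_j}|V^j)=0$.

For the last condition in (\ref{eq:test}), let $\cI=\cA_j^c\times(\cU_j\cap\hat\cO)$, and let $\cI^c$ be the set of all other blocks. It contains the blocks stored by worker $j$ and the rectangle $\cA_j\times\cU_j$, which those blocks determine. So $f(\cI^c)\le\Lambda-|\cI|-w_ju_j$. It also contains $V^j$ and all blocks outside the columns $\hat\cO$. Hence
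\begin{align*}
\epsilon f'(Z|V^j)\ge f(\cI|\cI^c)&\ge|\cI|+w_ju_j-1\\
&\ge(1-w_j)\rho_j-\sigma_j=\epsilon\kappa_j,
\end{align*}
by (\ref{eq:p1}) and (\ref{eq:p2}).
\end{IEEEproof}

Lemma~\ref{lem:rigid} shows that every filling has cost at least $1$. Lemmas~\ref{lem:tests}, \ref{lem:ach} and~\ref{lem:conv} show that cost $1$ is reached in $\Gamma$ exactly when $h\in\Gamma$. This completes the proof of Theorem~\ref{th:main}.

\begin{remark}
\label{rem:master}
The master can be replaced by two nodes of storage $1-\gamma^3/(4\Lambda)$, with the $1$ in (\ref{eq:calpha}) and (\ref{eq:count}) replaced by $2$. The converse is unchanged, apart from $J+2$ in place of $J+1$ in Step~3. For achievability, let both nodes compute all functions, and run the design separately on two halves of the files. In each half, one of the two is the master. The other misses a subset of $\cO\setminus\bigcup_j\cC_j$ of measure $\gamma^3/2$. In Stage~2 it recovers these columns from the pads, and (\ref{eq:slack}) is trivial for it.
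\end{remark}

\section{Proof of Theorem \ref{th:cons}}
\label{app:cons}

1) Yashfe \cite[Theorem~1]{yashfe} proved that no algorithm decides, given $n$ and an integer-valued function $g$ on the subsets of $[n]$, whether $g\in\Gent$. If $g$ is not a polymatroid, the answer is no, and if $g=0$, it is yes. Otherwise $h=g/g([n])$ lies in $\cH_n$. By Theorem~\ref{th:main}, $g\in\Gent$ if and only if $L^*(\mv(h),s)\le\ell$, and this instance is computable from $g$.

2) Take $h_1$ from Section~\ref{sec:ex2}. Theorem~\ref{th:main} gives $L^*(\mv(h_1),s)=\ell\le\inf_\FF L^*_\FF(\mv(h_1),s)$. Suppose that equality holds. By Lemma~\ref{lem:fill} and the compactness argument in its proof, there is a filling $f\in\Gsh$ of cost $1$ that is a limit of scaled rank functions, over possibly varying fields. Inequality (\ref{eq:ing}) then holds for $f$ after any grouping and conditioning. By Lemma~\ref{lem:conv} and (\ref{eq:ZA}), it holds for $A\mapsto h_1(A)+(p+1)|A|$. A modular term changes none of the four mutual informations, so $h_1$ satisfies (\ref{eq:ing}). This is a contradiction.

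3) Apply Theorem~\ref{th:main} to $h_2$ from Section~\ref{sec:ex2}.

4) The preimage of this set under the affine map $\mv$ is the compact convex set $\cH_n\cap\Gent$. If the set were a finite union of polyhedra, the preimage would be a polytope, and the almost entropic cone would be polyhedral. Mat\'u\v{s} \cite{matusinf} showed that it is not polyhedral for $n\ge4$. If the set is semialgebraic, then so are its preimage and the cone over that preimage. \hfill$\square$

\end{document}
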